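# Limits of Convex Koopman–Lyapunov Synthesis for Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman liftings suggest that the stabilizing feedback policies of a nonlinear system can be parametrized by a convex set, once the decision variables are allowed to be infinite-dimensional. This work determines how far that is possible for smooth single-input control-affine systems on an invariant ball. With two states, every component of the set $\mathcal S$ of exponentially stabilizing policies is contractible and has an exact parametrization by linear inequalities. With three or more states, $\mathcal S$ can be connected and yet admit no finite cover by convex formulations. Here a formulation must be continuous in both directions and return a stabilizing policy at every feasible point. Moreover, for every finite simplicial complex, some iterated suspension of it is a stable retract of $\mathcal S$ for a three-state system. Its reduced homology therefore occurs, after a shift of degree, as a direct summand of the homology of $\mathcal S$. If the state dimension may grow, such a suspension is the exact homotopy type of $\mathcal S$. The examples are specially constructed, but any prescribed finite lower bound on the number of formulations holds for an open set of drifts with a fixed input field.

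## 1 Introduction

The hope for a convex theory of nonlinear controller synthesis rests on two facts.

- *Change of variables.* For a linear system, the Lyapunov inequality in the matrix $P$ and the gain $F$ becomes linear in $(P^{-1},FP^{-1})$. Every stabilizing gain is obtained in this way.
- *Lifting.* A nonlinear flow acts linearly on functions of the state, and for a control-affine system the generator of this action is affine in the policy.

**Koopman–Lyapunov synthesis.** Tang [1] combines these facts on a linear–Sobolev reproducing kernel Hilbert space, and argues that the remaining bilinearity disappears because this space is an algebra. Proposition 4.1 of [1] gives the argument a geometric form. It passes from policies to a convex set of operators, and concludes that the class of stabilizing policies is connected.

**Problem of interest: exact convexification.** If connectedness fails, one could still hope to convexify each component, or to cover it by a few convex problems, perhaps with a better kernel. For which state dimensions is this possible, and how complicated can the set of stabilizing policies be?

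### 1.1 Relevant Works

**Linear systems.** The topology of stabilizing gains and dynamic controllers is studied in [2, 3]. Lee [4] recently characterized, under semialgebraic rules, the finite-dimensional problems that can be rewritten as a strict linear matrix inequality. The solution set must be empty or contractible, and he exhibits a set of robust gains that is homotopy equivalent to a circle. We use the same kind of obstruction. Our examples have a single plant and unrestricted state feedback.

**Nonlinear systems.** The set of control Lyapunov functions can be disconnected, as observed by Prieur and Praly [5] and recalled in [6]. Rantzer [6] showed that density functions make almost-everywhere stabilization convex, and Section 3 uses his change of variables. Kvalheim [7] studied the space of all globally asymptotically stable vector fields on $\mathbb R^d$, which corresponds to full actuation. With a hyperbolic equilibrium, that space is weakly contractible in every dimension. We know of no earlier set of stabilizing policies with prescribed homology, or with a component that needs infinitely many convex formulations.

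**Borrowed tools.** Our universality statements are modeled on Mnëv's theorem [8]. The systems of Section 2.2 resemble Wilson's plugs [9]. The policies in Section 5.2 adapt the maps from configuration spaces to spaces of sections used by McDuff [10].

### 1.2 Contributions of This Work

We consider
$$\dot x=f_0(x)+u f_1(x),\qquad x\in\mathbb X\subset\mathbb R^d,\quad u\in\mathbb R, \tag{1}$$
under Assumption 2.1. Convex formulations are meant in the sense of Definition 2.3.

1. For $d\le2$, every component of $\mathcal S$ has a convex formulation (Theorem 3.2).
2. For each $d\ge3$, there is a system whose $\mathcal S$ is connected and has no finite cover by convex formulations. For $d=3$, $\mathcal S$ can also have infinitely many components, so the connectedness assertion of [1, Proposition 4.1] is false (Theorem 4.3 and Corollary 4.4).
3. For every nonempty open $U\subset\mathbb R^N$, some system with $d=N+2$ has $\mathcal S\simeq\Sigma^NU$ (Theorem 4.3).
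4. With $d=3$ fixed, every finite complex has an iterated suspension that is a stable retract of $\mathcal S$ for some system (Theorem 5.4).

In all the examples, $\mathcal S$ equals both of the operator-theoretic classes of stabilizing policies in [1] (Lemma 2.5).

### 1.3 Notation

We write $\mathbb S^m$ for the $m$-sphere and $\simeq$ for homotopy equivalence. The symbols $\Sigma$ and $\Omega$ denote suspension and loop space. An integer $s\ge2$ with $s>d/2$ is fixed. As in [1], $\mathring C^s$ and $\mathring H^s$ consist of the functions $\sum_kx_kg_k$ with $g_k\in C^s(\mathbb X)$ and $g_k\in H^s(\mathbb X)$, respectively. Their norms are the infima over such representations. A *policy* is an element $\pi\in\mathring C^s$. Its closed-loop field, flow and Koopman semigroup are $f_\pi=f_0+\pi f_1$, $\varphi_\pi^t$ and $K_\pi^tg=g\circ\varphi_\pi^t$.

## 2 Preliminaries

### 2.1 Stabilizing Policies and Convex Formulations

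**Assumption 2.1 (Invariant ball).** The set $\mathbb X$ is a closed ball centered at $0$. The fields $f_0,f_1$ are $C^\infty$, and $f_0(0)=0$. On $\partial\mathbb X$, we have $x\cdot f_0<0$ and $x\cdot f_1=0$.

**Definition 2.2 (Stabilizing policies).** The set $\mathcal S$ consists of the policies for which $\mathrm Df_\pi(0)$ is Hurwitz and every trajectory in $\mathbb X$ converges to $0$.

These properties survive $C^1$-small perturbations of $f_\pi$ that vanish at $0$. Thus $\mathcal S$ and its components are open.

**Definition 2.3 (Convex formulation).** A *convex formulation* of a subset $\mathcal A\subset\mathcal S$ consists of a convex subset $\mathcal C$ of a locally convex space and continuous maps
$$E:\mathcal A\to\mathcal C,\qquad R:\mathcal C\to\mathcal S,\qquad R(E(\pi))=\pi\quad(\pi\in\mathcal A).$$

The map $E$ attaches a certificate to a policy and changes variables. The map $R$ recovers a policy from a feasible point. The dimension of $\mathcal C$ is unrestricted, and all three objects may depend on the system in any way.

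The next lemma is the cup-length bound for Lusternik–Schnirelmann category. The fact that the covering sets need not be open is known [11], and we include a proof.

**Lemma 2.4 (Cup-length bound).** *Suppose that a component $\mathcal S'$ of $\mathcal S$ is the union of $n$ sets that have convex formulations. Then every product of $n$ classes of positive degree in $H^*(\mathcal S';\mathbb Q)$ vanishes.*

*Proof.* Let $\mathcal A$ be one of the sets. For $a\in\mathcal A$, take an open ball $N_a\subset\mathcal S'$ around $a$. By continuity and local convexity, there is $\epsilon_a>0$ such that $B(a,\epsilon_a)\subset N_a$ and $R$ maps the convex hull of $E(\mathcal A\cap B(a,2\epsilon_a))$ into $N_a$.

On $O=\bigcup_aB(a,\epsilon_a)$, take a locally finite partition of unity $(\lambda_a)$ subordinate to these balls, and put $\tilde E=\sum_a\lambda_aE(a)$. Given $\pi\in O$, choose $a$ with the largest $\epsilon_a$ among those with $\lambda_a(\pi)>0$. The other such points lie in $B(a,2\epsilon_a)$, so both $\pi$ and $R\tilde E(\pi)$ lie in $N_a$. Straight segments therefore deform the inclusion $O\subset\mathcal S'$ to $R\tilde E$, which factors through a convex set.

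We obtain an open cover $O_1,\dots,O_n$ such that every class of positive degree lifts to each $H^*(\mathcal S',O_i)$. A product of $n$ such classes lifts to $H^*(\mathcal S',\bigcup_iO_i)=0$. ∎

### 2.2 Systems with a Prescribed Lossless Set

Let $\mathbb X=\{|x|\le4\}$, and write $x=r\omega$ with $\omega\in\mathbb S^{d-1}$. Take smooth vector fields $X_0,X_1$ on $\mathbb S^{d-1}$ and a closed set $\mathbb F\subset\{1\le r\le2\}$. Let $\chi(r)$ be smooth, supported in $(1/2,3)$, and equal to $1$ on $[1,2]$. Choose a smooth function $a\ge0$ with zero set $\mathbb F$ that equals $1$ for $r\le1/2$. The system
$$\dot r=-a(x)\,r,\qquad \dot\omega=\chi(r)\big(X_0(\omega)+uX_1(\omega)\big) \tag{2}$$
satisfies Assumption 2.1 and reduces to $\dot x=-x$ for $r\le1/2$.

**Lemma 2.5 (Equivalent notions of stabilization).** *Let $Q\succeq0$ be a trace-class operator on $\mathring H^s$ whose kernel quadratic form $q$ satisfies $q(x)\ge c|x|^2$ for some $c>0$. For system (2), the following are equivalent:*

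1. *$\pi\in\mathcal S$;*
2. *$\|K_\pi^t\|\le Ce^{-\gamma t}$ on $\mathring H^s$ for some $C,\gamma>0$;*
3. *the cost operator $\int_0^\infty K_\pi^t\big(Q+\langle\pi,\cdot\rangle\pi\big)K_\pi^{t*}\,\mathrm dt$ exists and is of trace class;*
4. *$\mathbb F$ contains no complete orbit of $f_\pi$.*

*Proof.* (1)⇒(2). For some $T$, the set $\varphi_\pi^T(\mathbb X)$ lies in $\{r\le1/2\}$. Hence $K_\pi^{T+t}g=K_\pi^T\big(g(e^{-t}\cdot)\big)$. The semigroup is bounded on $[0,T]$ by the chain rule. Since $s>d/2$, the expression $\|h\|_\infty+\|\mathrm D^sh\|_{L^2}$ is an equivalent norm on $H^s$, and $h\mapsto h(e^{-t}\cdot)$ does not increase it. Each factor $x_k$ in $g=\sum_kx_kg_k$ contributes $e^{-t}$, which gives (2).

(2)⇒(3). The integral converges in trace norm.

(3)⇒(4). The kernel quadratic form of the cost operator is $\int_0^\infty(q+\pi^2)(\varphi_\pi^tx)\,\mathrm dt$. It would be infinite on an orbit in $\mathbb F$.

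(4)⇒(1). Since $r$ is nonincreasing, each limit set is an invariant subset of a sphere. If the radius is positive, this subset lies in $\mathbb F$. Finally, $\mathrm Df_\pi(0)=-I$. ∎

Conditions (2) and (3) define the classes denoted $\mathcal S_{\mathrm e}$ and $\mathcal S$ in [1].

To construct $X_1$, we identify the open unit ball of $\mathbb R^N$ with $\mathbb R^N$ through
$$y=\Phi(\xi)=e^{1/(1-|\xi|^2)}\,\xi,\qquad (\mathrm D\Phi)^{-1}=e^{-1/(1-|\xi|^2)}\Big(I-\frac{2\xi\xi^\top}{1+|\xi|^4}\Big). \tag{3}$$
The second formula shows that each field $\partial_{y_i}$ extends smoothly by zero to $|\xi|\ge1$.

## 3 Two States: An Exact Convex Formulation

Let $d=2$, $A=\mathrm Df_0(0)$ and $b=f_1(0)$. Denote the set of nonzero steady states by
$$\mathbb L=\{(x,u):x\ne0,\ f_0(x)+uf_1(x)=0\}.$$
A policy has no equilibrium other than $0$ exactly when its graph avoids $\mathbb L$. Thus each $\pi\in\mathcal S$ has a *type* $\sigma:\mathbb L\to\{\pm1\}$, given by $\sigma(x,u)=\operatorname{sgn}(\pi(x)-u)$. The type is constant on each component of $\mathcal S$.

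For a type $\sigma$, let $\mathcal C_\sigma$ be the set of $(\rho,\mu)\in C^s\times\mathring C^s$ satisfying the linear inequalities
$$\begin{aligned}
&\rho>0,\quad \nabla\!\cdot(\rho f_0+\mu f_1)<0 &&\text{on }\mathbb X,\\
&\sigma(x,u)\,\big(\mu(x)-u\rho(x)\big)>0 &&\text{on }\mathbb L,\\
&\rho(0)\det A+\mathrm D\mu(0)\operatorname{adj}(A)\,b>0.
\end{aligned} \tag{4}$$

**Lemma 3.1 (Continuous choice of Dulac functions).** *There is a continuous map $\pi\mapsto\rho_\pi$ from $\mathcal S$ to $C^s$ such that $\rho_\pi>0$ and $\nabla\!\cdot(\rho_\pi f_\pi)<0$ on $\mathbb X$.*

*Proof.* Fix $\pi\in\mathcal S$. Put $w=\nabla\!\cdot f_\pi$ and $\psi=\int_0^T(1-t/T)\,w\circ\varphi_\pi^t\,\mathrm dt\in C^1$. Integration by parts gives
$$\nabla\!\cdot(e^\psi f_\pi)=e^\psi\,\frac1T\int_0^Tw\circ\varphi_\pi^t\,\mathrm dt.$$
The average converges uniformly to $\operatorname{tr}\mathrm Df_\pi(0)<0$. For large $T$, a smooth $C^1$-approximation of $e^\psi$ therefore satisfies both inequalities for all policies near $\pi$. The inequalities are linear in $\rho$, so a partition of unity on $\mathcal S$ combines these local choices. ∎

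**Theorem 3.2 (Convexity with at most two states).** *Let Assumption 2.1 hold. If $d=1$, then $\mathcal S$ is convex. If $d=2$, its components are the nonempty sets $\{\mu/\rho:(\rho,\mu)\in\mathcal C_\sigma\}$. Each has a convex formulation and is contractible.*

*Proof.* For $d=1$, the conditions are $f_\pi'(0)<0$ and $xf_\pi(x)<0$ for $x\ne0$. These are affine in $\pi$.

Let $d=2$, $(\rho,\mu)\in\mathcal C_\sigma$ and $\pi=\mu/\rho$. At the origin, the first line of (4) gives $\operatorname{tr}\mathrm Df_\pi(0)<0$. The left side of the third line equals $\rho(0)\det\mathrm Df_\pi(0)$, so the Jacobian is Hurwitz. The second line excludes other equilibria. The first line excludes periodic orbits, by the Bendixson–Dulac criterion. The Poincaré–Bendixson theorem now gives $\pi\in\mathcal S$, and $\pi$ has type $\sigma$.

Conversely, if $\pi\in\mathcal S$ has type $\sigma$, then $E(\pi)=(\rho_\pi,\rho_\pi\pi)$ lies in $\mathcal C_\sigma$. With $R(\rho,\mu)=\mu/\rho$, the policies of type $\sigma$ form a retract of a convex set. They therefore form a single contractible component. ∎

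## 4 Exact Homotopy Types: A Gate Construction

### 4.1 Reduction to Paths

Let $d=N+2$ with $N\ge1$. On $\mathbb S^{d-1}$, let $\theta\in\mathbb R/\mathbb Z$ be the angle of $(\omega_1,\omega_2)$, measured in turns. Put $\xi=(\omega_3,\dots,\omega_d)/|(\omega_1,\omega_2)|$, and use $y=\Phi(\xi)$ on the tube $|\xi|<1$.

Fix $k\ge2$, and put $\theta_i=i/k$. The arcs $I_i=(\theta_i,\theta_i+\frac1{2k})$, $i=1,\dots,k$, are called *gates*. Choose a smooth $b:\mathbb R/\mathbb Z\to\mathbb R^N$ that vanishes near the closure of each gate and whose values on each $(\theta_{i-1},\theta_i)$ span $\mathbb R^N$. In (2), take
$$X_0=\partial_\theta,\qquad X_1=b(\theta)\cdot\partial_y .$$
Let $Z_1,\dots,Z_k\subset[1,2]\times\mathbb R^N$ be closed sets with $Z_k\subset[1,2]\times\{0\}$. Let $\mathbb F$ be the closure in $\mathbb X$ of
$$\{(r,\theta,y):1\le r\le2,\ \text{and }(r,y)\in Z_i\text{ whenever }\theta\in I_i\}.$$
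Taking the closure adds only points with $|\xi|=1$ and $\theta\notin I_k$.

For a policy $\pi$ and $r\in[1/2,3]$, solve
$$\partial_\theta y_\pi=\pi(r,\theta,y_\pi)\,b(\theta),\qquad y_\pi(r,0)=0,\qquad0\le\theta\le1. \tag{5}$$
The solution exists because $\pi$ is bounded, and it depends continuously on $\pi$ in $C^s$. Define $h(\pi)=\big(y_\pi(\cdot,\theta_i)\big)_{i=1}^k\in C^s([1,2],\mathbb R^{Nk})$. Let $\mathcal O$ be the set of all $g\in C^s([1,2],\mathbb R^{Nk})$ for which no $r$ satisfies $(r,g_i(r))\in Z_i$ for all $i$.

**Lemma 4.1 (Stability test).** *We have $\mathcal S=h^{-1}(\mathcal O)$.*

*Proof.* A complete orbit in $\mathbb F$ has constant $r$ and $\dot\theta=1$. It has $y=0$ on $I_k$, so it follows (5). It then passes the $i$-th gate at $y=h_i(\pi)(r)$, and hence $h(\pi)\notin\mathcal O$.

Conversely, suppose that $(r,h_i(\pi)(r))\in Z_i$ for all $i$. Then $y_\pi(r,1)=0$, and (5) is a periodic orbit in $\mathbb F$. Apply Lemma 2.5. ∎

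**Lemma 4.2 (Passage to open-loop controls).** *The map $h:\mathcal S\to\mathcal O$ is a homotopy equivalence.*

*Proof.* Let $\zeta(\xi)$ be smooth, compactly supported, and equal to $1$ for $|\xi|\le1$. Let $\tau(\theta)$ be smooth, zero near $\theta=0$, and equal to $1$ on the support of $b$. Let $g\mapsto\bar g$ be a bounded linear extension from $C^s[1,2]$ to $C^s[0,4]$. With $\bar g_0=0$ and $G_i=\int_{\theta_{i-1}}^{\theta_i}bb^\top\mathrm d\theta$, define policies
$$\begin{aligned}
L\pi&=\chi(r)\zeta(\xi)\tau(\theta)\,\pi\big(r,\theta,y_\pi(r,\theta)\big),\\
\ell g&=\chi(r)\zeta(\xi)\,b(\theta)^\top G_i^{-1}\big(\bar g_i(r)-\bar g_{i-1}(r)\big)\qquad(\theta_{i-1}\le\theta\le\theta_i).
\end{aligned}$$
Both maps are continuous into $\mathring C^s$, since their values vanish on a fixed neighborhood of $0$. Direct integration gives $h\ell g=g$.

For $r\in[1,2]$, the curve $y_\pi$ solves (5) for every policy on the segment from $\pi$ to $L\pi$. Thus $h$ is constant on this segment. The policies $L\pi$ and $\ell h\pi$ are independent of $y$ in the tube, and $h$ is linear on such policies. Hence $h$ is also constant on the segment from $L\pi$ to $\ell h\pi$. By Lemma 4.1, the two segments give a homotopy within $\mathcal S$ from the identity to $\ell h$. ∎

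### 4.2 Realization and Lower Bound

**Theorem 4.3 (Exact homotopy types).** *For each $N\ge1$, each of the following spaces is homotopy equivalent to $\mathcal S$ for some system (2) with $d=N+2$:*

1. *$\Sigma^NU$, for any nonempty open $U\subset\mathbb R^N$;*
2. *$\Omega\mathbb S^{Nk-1}$, for any $k\ge2$.*

*Proof.* For the first case, take $k=2$, $Z_1=\{1\}\times(\mathbb R^N\setminus U)$ and $Z_2=\{(1,0)\}$. Evaluation at $r=1$ gives
$$\mathcal O\simeq(U\times\mathbb R^N)\cup\big(\mathbb R^N\times(\mathbb R^N\setminus0)\big).$$
This union is the homotopy pushout of the two projections of $U\times\mathbb S^{N-1}$. That pushout is the join $U*\mathbb S^{N-1}\simeq\Sigma^NU$.

For the second case, let every $Z_i$ be $[1,2]\times\{0\}$, and add to $Z_1$ the product of $\{1,2\}$ with a closed ray from $0$. Then $\mathcal O$ consists of the $C^s$ paths in $\mathbb R^{Nk}\setminus0$ whose endpoints avoid a fixed closed ray from $0$. Allowing continuous paths does not change the homotopy type. Indeed, a continuous linear map of Banach spaces with dense range restricts to a homotopy equivalence over any open set [12]. The complement of the ray is contractible, so $\mathcal O\simeq\Omega\mathbb S^{Nk-1}$. ∎

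Every finite simplicial complex is homotopy equivalent to an open subset of some $\mathbb R^N$, so the first case applies to all of them.

**Corollary 4.4 (Failure of convexification).** *For $d=3$, the set $\mathcal S$ can have infinitely many components. For every $d\ge3$, it can be connected without being a finite union of sets that have convex formulations.*

*Proof.* The choice $N=1$, $k=2$ gives $\Omega\mathbb S^1\simeq\mathbb Z$. The choice $k=4$ gives the connected space $\Omega\mathbb S^{4N-1}$. Its rational cohomology is a polynomial ring on a generator of degree $4N-2$ [13]. No power of this generator vanishes, so Lemma 2.4 excludes every finite cover. ∎

### 4.3 Persistence under Perturbations of the Drift

**Proposition 4.5 (Open sets of drifts).** *Let $d=3$ and $n\ge1$. There are an input field $f_1$ and a nonempty $C^1$-open set of drifts satisfying Assumption 2.1 for which some component of $\mathcal S$ is not a union of $n$ sets with convex formulations.*

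*Proof.* Take $N=1$, $k=2$ and $Z_1=Z_2=\{r_1,\dots,r_n\}\times\{0\}$, where the intervals $[r_j-3\nu,r_j+3\nu]\subset[1,2]$ are disjoint and $\nu>0$. Choose $a\le\nu/2$ on $1\le r\le2$. Consider the drifts $f_0+\epsilon x+\Delta$, where $\epsilon>0$ is small, $\Delta(0)=0$ and $\|\Delta\|_{C^1}<\epsilon^2$.

For $1\le r\le2$ and $|\xi|\le2$, uniformly in the policy,
$$\dot r=(\epsilon-a)r+O(\epsilon^2),\qquad\dot\theta=1+O(\epsilon^2).$$
Also $\dot\xi=O(\epsilon^2)$ on the gates and for $|\xi|\ge1$. A trajectory from $\theta=\xi=0$ and $r\in[r_j,r_j+\nu]$ therefore completes a turn with its radius in the $j$-th interval. Let $D_j(\pi,r)\in\mathbb R^2$ be the change of $(r,\xi)$ over this turn. It is nonzero for $\pi\in\mathcal S$. Let $\xi_j(\pi)$ be the value of $\xi$ at $\theta=1/2$ on the trajectory from radius $r_j$.

The first component of $D_j(\pi,r_j+\nu)$ is negative, because $\dot r<0$ on that sphere. If $|\xi_j|\le\epsilon$, the trajectory from $r_j$ stays within $O(|r-r_j|+\epsilon)$ of $\mathbb F$. Since $a$ vanishes to second order on $\mathbb F$, Gronwall's inequality gives $r-r_j=O(\epsilon)$, and then $a=O(\epsilon^2)$. In this case the first component of $D_j(\pi,r_j)$ is positive.

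When $|\xi_j|\le\epsilon$, lift the argument of $r\mapsto D_j(\pi,r)$ continuously, starting in $(-90^\circ,90^\circ)$. Its final value is nonzero, and its sign $\sigma_j$ is continuous in $\pi$. We obtain continuous maps
$$\Psi_j=\big(\xi_j,\ \sigma_j\max\{0,\epsilon-|\xi_j|\}\big):\mathcal S\to\mathbb R^2\setminus0 .$$

For $z\in(\mathbb S^1)^n$, put $\pi_z=\ell g_z$, where $g_z$ is linear in $z$ and equals $z_j$ on the $j$-th interval. This compact family stabilizes the unperturbed system, and hence also the perturbed systems for small $\epsilon$. Under $\pi_z$, the trajectories above reach $\theta=1/2$ and $\theta=1$ with $\xi=\Phi^{-1}(z_{j1})+O(\epsilon^2)$ and $\xi=\Phi^{-1}(z_{j2})+O(\epsilon^2)$, respectively.

If $|\xi_j|\le\epsilon$, it follows that $|z_{j2}|$ is close to $1$ and $\sigma_j=\operatorname{sgn}z_{j2}$. If $z_{j2}=0$, then $\xi_j$ has the sign of $z_{j1}$. Hence $\Psi_j(\pi_z)$ is never a negative multiple of $z_j$. The torus is therefore a homotopy retract of a component of $\mathcal S$. It has $n$ classes of degree one with nonzero product, and Lemma 2.4 applies. ∎

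## 5 Universality with Three States: A Crossing Construction

In Theorem 4.3, the complex is stored in the state coordinates, so $d$ grows with it. We now keep $d=3$ and store the complex in the crossing pattern of many possible periodic orbits.

A pointed complex $Y$ is a *stable retract* of a space $X$ if its suspension spectrum is a retract, up to homotopy, of that of $X_+$ (the space $X$ with a disjoint base point). In that case $\tilde H_j(Y;\mathbb Z)$ is a direct summand of $H_j(X;\mathbb Z)$ for every $j$. We write $C(X,X')$ for the mapping cone of a pair and $\mathbf D$ for the Spanier–Whitehead dual. The complex of independent vertex sets of a graph $G$ is $\operatorname{Ind}(G)$. We use three known results.

- **(F1)** For compact polyhedra $\mathbb E\subset\mathbb I\subset\mathbb R^m$, the difference map $(\mathbb R^m\setminus\mathbb E,\mathbb R^m\setminus\mathbb I)\times(\mathbb I,\mathbb E)\to(\mathbb R^m,\mathbb R^m\setminus0)$ induces a stable equivalence $C(\mathbb R^m\setminus\mathbb E,\mathbb R^m\setminus\mathbb I)\to\Sigma^m\mathbf D(\mathbb I/\mathbb E)$. Up to suspension, every finite complex is the dual of a finite complex [14].
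- **(F2)** For each finite simplicial complex $Y'$, there is a finite bipartite graph $B$ with $\operatorname{Ind}(B)\simeq\Sigma Y'$ [15, 16].
- **(F3)** Replacing an edge of a graph by a path with four edges suspends its independence complex, up to homotopy [17].

### 5.1 Layered Curves and Their System

A *layered family* is a finite set $V$ of oriented smooth simple closed curves in a planar chart of $\mathbb S^2$, with only transversal double crossings. Each curve has a layer $j(c)\in\{0,\dots,5\}$, and curves in the same layer are disjoint. We draw an arrow $c\to c'$ if the two curves cross and $j(c')=j(c)+1$. Put
$$W_c=\Big[1+\tfrac{j(c)}6,\ 1+\tfrac{j(c)+1}6\Big],\qquad\mathbb I=\prod_{c\in V}W_c,\qquad\mathbb E=\bigcup_{c\to c'}\{t\in\mathbb I:t_c=t_{c'}\}.$$

**Lemma 5.1 (Combinatorial universality).** *For every finite simplicial complex $Y'$, some layered family has $\mathbb I/\mathbb E\simeq\Sigma^lY'$ for an integer $l$.*

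*Proof.* Each set in the definition of $\mathbb E$ is a face of $\mathbb I$, on which $t_c$ is maximal and $t_{c'}$ is minimal. Several such faces meet exactly when no curve is both a head and a tail of their arrows. By the nerve theorem, $\mathbb E\simeq\operatorname{Ind}(G)$, where the vertices of $G$ are the arrows and consecutive arrows are adjacent.

Take $B$ from (F2), and index its two vertex classes by integers $i$ and $j$. Place the following curves in general position.

- In layer 1, put a long thin horizontal oval at each height $i$.
- In layer 4, put a long thin vertical oval at each abscissa $j$.
- For each edge $ij$, put two crossing circles of radius $1/4$ centered near $(j,i)$, one in layer 2 and one in layer 3.
- For each horizontal oval, put a small circle crossing only that oval in layer 0. Do the same for each vertical oval in layer 5.

The arrows out of layer 0 and into layer 5 correspond to the vertices of $B$. Each edge of $B$ contributes three consecutive arrows between them. Thus $G$ is $B$ with every edge replaced by a path with four edges. Now use (F2), (F3) and $\mathbb I/\mathbb E\simeq\Sigma\mathbb E$. ∎

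To build the system, insert small disjoint *boxes* along the curves. Each box has coordinates $(\theta,\xi)\in[0,1]\times[-1,1]$, and we call $y=\Phi(\xi)$ the height.

- Each crossing is replaced by a *shared box*. One curve enters the side $\theta=0$ at height $1$ and leaves the side $\theta=1$ at height $-1$. The other enters at height $2$ and leaves at height $-2$.
- A *private box* lies on one curve, which enters at height $1$ and leaves at height $-1$. Each curve gets at least two private boxes, including one between any two consecutive shared boxes.

The arcs of the curves outside the boxes are called *wires*. We make them horizontal near their ends. Choose a smooth field $X_0$ that equals $\partial_\theta$ near every box and is nonzero and positively tangent along every wire. Let $X_1=b(\theta)\partial_y$ in the boxes and $X_1=0$ elsewhere, where $b\in C_c^\infty(0,1)$ has integral $1$. Take system (2) with
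$$\mathbb F=\bigcup_{c\in V}W_c\times(\text{boxes and wires of }c).$$

Number the boxes of $c$ by $0,\dots,m_c$, with boxes $0$ and $1$ private. Let $\eta_c\in\{1,2\}^{m_c+1}$ list the entry heights of $c$. At a fixed $r$, the equation $\partial_\theta y=\pi b$ in box $i$ defines an increasing map $H_{c,i}$ from entry height to exit height. Define the *defect*
$$g_c(\pi,r)=\big(H_{c,i}(\eta_{c,i})+\eta_{c,i}\big)_{i=0}^{m_c},$$
and let $\Lambda_c=\{(\lambda,0,\dots,0):\lambda>0\}$. The defects have two properties.

- If $\pi\in\mathcal S$ and $r\in W_c$, then $g_c(\pi,r)\ne0$. Otherwise $\mathbb F$ contains a periodic orbit.
- If $c$ and $c'$ cross, then $g_c(\pi,r)\in\Lambda_c$ and $g_{c'}(\pi,r)\in\Lambda_{c'}$ cannot both hold. In a shared box, an increasing map would have to send $1$ to $-1$ and $2$ to $-2$.

Put $m=\sum_cm_c$ and $\mathbb T=\prod_c\mathbb S^{m_c}$, and let $\mathsf e\in\mathbb T$ be the point given by the rays $\Lambda_c$. The two properties yield a map of pairs
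$$\Gamma:\mathcal S\times(\mathbb I,\mathbb E)\to(\mathbb T,\mathbb T\setminus\mathsf e),\qquad\Gamma(\pi,t)=\Big(\frac{g_c(\pi,t_c)}{|g_c(\pi,t_c)|}\Big)_{c\in V}.$$
Since $C(\mathbb T,\mathbb T\setminus\mathsf e)\simeq\mathbb S^m$, its adjoint is a stable map
$$\Gamma^\sharp:\mathcal S_+\to\Sigma^m\mathbf D(\mathbb I/\mathbb E). \tag{6}$$

### 5.2 A Family of Stabilizing Policies

Regard the $r$-axis as the first coordinate axis of each $\mathbb R^{m_c}$, so that $W_c\subset\mathbb R^{m_c}$ and $\mathbb I\subset\mathbb R^m$. Let $M$ be the set of $p\in\prod_c(\mathbb R^{m_c}\cup\{\infty\})$ such that no arrow $c\to c'$ has both $p_c$ and $p_{c'}$ at the common endpoint of $W_c$ and $W_{c'}$. This set is open, and $M\cap\mathbb I=\mathbb I\setminus\mathbb E$.

Put $d_c(p,r)=\min\{1,|r-p_c|\}+\operatorname{dist}(r,W_c)$ and
$$\delta(p)=\tfrac15\min\Big\{1,\ \min_{r\in[0,4]}\ \min_{c,c'\text{ crossing}}\big(d_c(p,r)+d_{c'}(p,r)\big)\Big\}.$$
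The function $\delta$ is continuous and positive on $M$. Choose smooth cutoffs $\kappa_c(r)$, depending continuously on $\delta(p)$, that equal $1$ on $W_c$ and vanish outside its $\delta(p)$-neighborhood.

Choose also a smooth map $\beta_c$ from $\mathbb R^{m_c}$ to the sphere of radius $|2\eta_c|$ in $\mathbb R^{m_c+1}$. We require that it equal $2\eta_c$ outside the unit ball, and that it meet $\Lambda_c$ only at $0$, where it is a local diffeomorphism. Such a map exists because $2\eta_c\notin\Lambda_c$. Define
$$v_c(p,r)=\kappa_c(r)\Big[\beta_c\Big(\frac{r-p_c}{\delta(p)}\Big)-2\eta_c\Big],\qquad\pi_p(r,\omega)=\sum_{c,i}v_{c,i}(p,r)\,\zeta_{c,i}(\omega).$$
Here $v_c=0$ if $p_c=\infty$, and $\zeta_{c,i}$ is a smooth function equal to $1$ on box $i$ of $c$ and to $0$ on all other boxes. The map $p\mapsto\pi_p$ is continuous.

**Lemma 5.2 (Stability of the family).** *Every $\pi_p$ with $p\in M$ belongs to $\mathcal S$. For $t\in\mathbb I$, we have $\Gamma(\pi_p,t)=\mathsf e$ exactly when $p=t$. Near such pairs,*
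$$g_c(\pi_p,t_c)=\beta_c\big((t_c-p_c)/\delta(p)\big)\qquad(c\in V). \tag{7}$$

*Proof.* Call $c$ *active* at $r$ if $v_c(p,r)\ne0$. This implies $d_c(p,r)\le2\delta(p)$, so two crossing curves are never active at the same radius. Under $\pi_p$, each box translates heights by the sum of the coefficients $v_{c,i}$ assigned to it. Hence (7) holds whenever $c$ is active at $t_c\in W_c$.

Suppose that $\mathbb F$ contains a complete orbit, at radius $r$. The orbit alternates between boxes and wires of curves with $r\in W_c$. Every wire has a private box at one end. The orbit crosses that box from height $1$ to height $-1$, so the curve of the wire is active. Active curves are disjoint, so the orbit follows a single curve $c$, and $g_c(\pi_p,r)=0$. This contradicts (7), since $\beta_c$ never vanishes. Lemma 2.5 gives $\pi_p\in\mathcal S$.

If $g_c(\pi_p,t_c)\in\Lambda_c$, the defect in the private box $1$ is zero. Then $c$ is active, and (7) forces $p_c=t_c$. Conversely, $c$ is active when $p_c$ is close to $t_c$, because $\beta_c(0)\ne2\eta_c$. ∎

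### 5.3 Stable Splitting and the Universality Theorem

**Lemma 5.3 (Splitting).** *The stable map (6) has a right inverse.*

*Proof.* By Lemma 5.2, the map $(p,t)\mapsto\Gamma(\pi_p,t)$ is a map of pairs
$$(M,M\setminus\mathbb I)\times(\mathbb I,\mathbb E)\to(\mathbb T,\mathbb T\setminus\mathsf e).$$
The composite of $p\mapsto\pi_p$ with $\Gamma^\sharp$ therefore factors as
$$M_+\longrightarrow C(M,M\setminus\mathbb I)\longrightarrow\Sigma^m\mathbf D(\mathbb I/\mathbb E). \tag{8}$$

We first show that the second map is an equivalence. The set $M\cap\mathbb R^m$ is an open neighborhood of the relatively closed set $\mathbb I\setminus\mathbb E$, both in $M$ and in $\mathbb R^m\setminus\mathbb E$. Excision identifies the middle term of (8) with the cone in (F1). Again by excision, the stable class of our pairing depends only on its restriction to a neighborhood of the preimage $\{p=t\}$ of $\mathsf e$. By (7), this restriction is the difference map, multiplied by a positive function and followed by a fixed local diffeomorphism. Up to sign, the pairing is thus the one in (F1).

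It remains to split the first map. For $J\subset V$, let $M^J=\{p\in M:p_c=\infty\text{ for }c\notin J\}$. The open sets $M_c=\{p\in M:p_c\notin W_c\}$ cover $M\setminus\mathbb I$, and
$$\bigcap_{c\notin J}M_c\cong M^J\times\prod_{c\notin J}\big((\mathbb R^{m_c}\cup\{\infty\})\setminus W_c\big).$$
The factors in the last product are contractible. Hence the middle term of (8) is the total homotopy cofiber of the cube of inclusions $J\mapsto M^J_+$.

Sending $p_c$ to $\infty$ retracts the inclusions in direction $c$. These retractions commute with one another and with the inclusions in the other directions. If we form the total cofiber one direction at a time, each cofiber sequence therefore splits stably. The composite of the resulting sections is a right inverse of the first map in (8). ∎

**Theorem 5.4 (Stable universality with three states).** *For every nonempty finite simplicial complex $Y$, there are an integer $n\ge1$ and a single-input system (2) with $d=3$ such that $\Sigma^nY$ is a stable retract of $\mathcal S$. In particular, $\tilde H_j(Y;\mathbb Z)$ is a direct summand of $H_{j+n}(\mathcal S;\mathbb Z)$ for every $j$.*

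*Proof.* By (F1), choose a finite simplicial complex $Y'$ with $\mathbf DY'\simeq\Sigma^{-l'}Y$. Lemma 5.1 gives a layered family with $\mathbb I/\mathbb E\simeq\Sigma^lY'$. By Lemma 5.3, $\Sigma^{m-l-l'}Y$ is a stable retract of $\mathcal S$. Adding private boxes increases $m$ without changing $\mathbb I$ or $\mathbb E$, so we can make $n=m-l-l'$ positive. ∎

By Theorem 3.2, three is the least state dimension for which this statement holds.

## 6 Conclusions and Discussions

**Conclusion of this paper.** For single-input systems under Assumption 2.1, the exact convexification sought in [1] is always possible with one state, and is possible on each component with two states. From three states on, there are systems for which no lifting gives a finite cover of the stabilizing policies by convex formulations. With three states, every finitely generated abelian group already occurs as a summand of their homology.

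**Scope.** The lower bounds concern formulations that together represent all stabilizing policies of a component and return only stabilizing policies. They do not prevent a convex program from finding one good controller. They also do not contradict the conditional performance bounds or the numerical results of [1]. Persistence has been proved only for finite lower bounds and perturbations of the drift.

**Open problems.** We do not know whether every finite complex, without suspension, is the exact homotopy type of some $\mathcal S$. We also do not know whether Corollary 4.4 and Theorem 5.4 hold for analytic systems.
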